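# On conditional independence, products and convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distributions on a product of finite sets, each with at least two elements, are pooled by combining independent samples coordinate by coordinate, with randomization and rejection allowed. For every such rule that has a neutral element, the families defined by conditional independence constraints and closed under the rule are described. In particular, with no positivity assumed, such a family is log-convex if and only if saturated statements define it. It is closed under convolution if and only if marginal independences define it. Each of the two classes is in bijection with the connectivity structures on the set of variables. Both characterizations are also proved on $\mathbb R^n$, the first one for absolutely continuous distributions.

## 1. Main result

Let $N$ be a finite set and $X_i$, $i\in N$, finite sets with at least two elements. As in [14], $X_I$ is the product of $X_i$ over $i\in I$, unions are written by juxtaposition, $\pi_If$ is the marginal of a real function $f$ on $X_N$, and pm stands for probability measure.

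A *cut* of $W\subseteq N$ is a partition $(I,J)$ of $W$ into two nonempty sets. A function on $X_W$ *splits* across the cut if it equals $g\otimes h$ with $g$ on $X_I$ and $h$ on $X_J$. For $C$ disjoint from $W$, the *slice* of $f$ on $W$ at $x_C\in X_C$ is the function $x_W\mapsto\pi_{WC}f(x_Wx_C)$. The function $f$ satisfies the *statement* $(I,J|C)$ if its slices on $IJ$ at all $x_C$ split across $(I,J)$. For a pm this is the usual conditional independence (*CI*). The statement is *saturated* if $IJC=N$ and *marginal* if $C=\emptyset$.

The statements with singletons $I,J$ are written $(ij|K)$ and form the set $\mathcal R$. For a set $\mathcal S$ of statements, $\mathcal P_{\mathcal S}$ is the family of pm's satisfying them and $\mathcal P^+_{\mathcal S}$ consists of its positive members. Every $\mathcal P_{\mathcal S}$ equals $\mathcal P_{\mathcal L}$ for some $\mathcal L\subseteq\mathcal R$, see [13, Lemma 3].

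A family is *log-convex* if, with any $P,Q$ that are not mutually singular, it contains the pm's proportional to $P^tQ^{1-t}$, $0<t<1$. Matúš [14] proved that a log-convex $\mathcal P^+_{\mathcal L}$ is the Markov model of an undirected graph. His Gaussian version rests on a dual assertion about convex cones of covariance matrices, thus about families closed under convolution. The discrete theorem leaves out pm's with zeros, and no discrete form of the dual assertion is given there. Both gaps are instances of one question. *Which families $\mathcal P_{\mathcal L}$ are closed under a given way of combining two independent samples coordinate by coordinate?*

A *rule* consists of numbers $\mu_i(z|x,y)\ge0$, for $i\in N$ and $x,y,z\in X_i$. It defines the bilinear operation
$$
(f\star g)(z)=\sum_{x,y\in X_N}f(x)\,g(y)\prod_{i\in N}\mu_i(z_i|x_i,y_i),\qquad z\in X_N,
$$
and similar operations on each $X_I$. After scaling, $\mu_i(z|x,y)$ is the probability of turning the states $x,y$ into $z$, and the pair of samples is rejected with the remaining probability. The rule has a *neutral element* if there are functions $e_i\ge0$ on $X_i$ with $e_i\star f=f=f\star e_i$ for all $f$ on $X_i$. A family is *closed* under the rule if with $P,Q$ it contains the pm proportional to $P\star Q$, whenever $P\star Q\ne0$.

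Two sets are attached to a rule:

- $A$ consists of those $i$ for which $\sum_z\mu_i(z|x,y)$ is not constant in $(x,y)$;
- $B$ consists of those $i$ for which $\mu_i(z|x,y)>0$ at some triple other than $x=y=z$.

Thus the rule selects samples in the coordinates from $A$ and alters states in those from $B$. A statement $(I,J|C)$ is *admissible* if $A\subseteq IJC$ and $B\cap C=\emptyset$.

**Theorem 1.** *Let a rule have a neutral element and $\mathcal L\subseteq\mathcal R$. The family $\mathcal P_{\mathcal L}$ is closed under the rule if and only if $\mathcal P_{\mathcal L}=\mathcal P_{\mathcal S}$ for a set $\mathcal S$ of admissible statements. The same holds with $\mathcal P^+_{\mathcal L}$ and $\mathcal P^+_{\mathcal S}$ in place of $\mathcal P_{\mathcal L}$ and $\mathcal P_{\mathcal S}$.*

The pointwise product has $A=N$ and $B=\emptyset$. The convolution over groups and the coordinatewise maximum have $A=\emptyset$ and $B=N$. In these two extreme cases the closed families can be listed.

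A *connectivity* is a family $\mathcal C$ of nonempty subsets of $N$ that contains the singletons and the union of any two intersecting members. The maximal members contained in $W\subseteq N$ partition $W$ and are its *components*. A pm is *conditionally Markov* w.r.t. $\mathcal C$ if, for every $W$, the components of $W$ are mutually independent given $N\setminus W$. It is *marginally Markov* if, for every $W$, they are mutually independent.

**Corollary 1.** *The family $\mathcal P_{\mathcal L}$ is log-convex if and only if saturated statements define it, and if and only if it consists of all pm's that are conditionally Markov w.r.t. a connectivity. The connectivity is unique. Its members are the nonempty sets $D$ such that no $(ij|K)\in\mathcal L$ has $ij\subseteq D\subseteq N\setminus K$.*

**Corollary 2.** *Let each $X_i$ carry a binary operation with a two-sided identity, and let $P\star Q$ be the distribution of the coordinatewise composition of independent samples. The family $\mathcal P_{\mathcal L}$ is closed under $\star$ if and only if marginal statements define it, and if and only if it consists of all pm's that are marginally Markov w.r.t. a connectivity. The connectivity is unique. Its members are the nonempty sets $D$ such that no $(ij|K)\in\mathcal L$ has $ij\subseteq D\subseteq ijK$.*

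Section 2 collects facts on splitting. Section 3 shows that a closed family has many linear symmetries, which force each member to split across some cut. In Section 4 the cut is made independent of the member, and the proofs are completed. Consequences and earlier work are discussed in Section 5. Section 6 carries the corollaries over to real variables.

## 2. Splitting of functions

Splitting across a cut means that a matrix has rank at most one, so it is expressed by the vanishing of $2\times2$ minors. A nonzero function on $X_D$ is *prime* if it splits across no cut of $D$. By induction, every nonzero function is a tensor product of prime ones, which can be taken nonnegative if the function is nonnegative.

For $W\subseteq N$ let $\mathcal L_W$ consist of the statements $(ij|K\cap W)$ with $(ij|K)\in\mathcal L$ and $ij\subseteq W$.

**Lemma 1.** *Let $f$ be a function on $X_W$ and $p_k$ nonzero nonnegative functions on $X_k$, $k\notin W$. Then $f\otimes\bigotimes_kp_k$ satisfies $\mathcal L$ if and only if $f$ satisfies $\mathcal L_W$.*

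*Proof.* A statement $(ij|K)$ with $ij\not\subseteq W$ holds trivially. Otherwise the slice on $ij$ at $x_K$ is a multiple of the slice of $f$ at $x_{K\cap W}$. The multiplier is nonzero for a suitable $x_{K\setminus W}$. □

The next lemma is known in quantum theory [16, 5]. A short algebraic proof is included.

**Lemma 2.** *Let $f$ be a function on $X_{ijH}$, where $i,j\notin H$ are different. For $k\in H$ let $\Phi_k$ be dense in a nonempty open subset of $\mathbb R^{X_k}$. If the matrix*
$$
m_{ab}(\phi)=\sum_{x\in X_H}f(a,b,x)\prod_{k\in H}\phi_k(x_k),\qquad a\in X_i,\ b\in X_j,
$$
*has rank at most one for all $\phi_k\in\Phi_k$, then $f$ splits across a cut separating $i$ from $j$.*

*Proof.* Assume $f\neq0$. The $2\times2$ minors vanish as polynomials in $\phi$. By unique factorization, $m_{ab}=g_ah_b$ for polynomials $g_a,h_b$. A nonzero $m_{ab}$ is homogeneous of degree one in each $\phi_k$. Hence any nonzero $g_a$ and $h_b$ are homogeneous in each $\phi_k$, with degrees adding up to one.

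Fix a nonzero $g_a$ and let $H'$ be the set of $k$ in which it has degree one. Then every $h_b$ is a multilinear form in $\phi_k$, $k\in H\setminus H'$. In turn, every $g_a$ is a multilinear form in $\phi_k$, $k\in H'$. Comparing coefficients, $f$ splits with $iH'$ on one side. □

**Lemma 3.** *If $f$ and $g$ satisfy an admissible statement $(I,J|C)$, then so does $f\star g$.*

*Proof.* No coordinate outside $IJC$ is in $A$, so summing these coordinates out commutes with $\star$ up to a constant. No coordinate of $C$ is in $B$, so fixing $x_C$ commutes with $\star$ up to a factor. The slice of $f\star g$ is therefore a multiple of a function $(f'\otimes f'')\star(g'\otimes g'')=(f'\star g')\otimes(f''\star g'')$. □

This proves the sufficiency in Theorem 1. For the positive version, note that a positive $f$ dominates a positive multiple of $\bigotimes_ie_i$, so $f\star g$ is positive when $f$ and $g$ are.

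## 3. Symmetries in a single coordinate

In Sections 3 and 4 the rule has a neutral element, and $e_I=\bigotimes_{i\in I}e_i$. Put $E=N\setminus B$. For $k\in E$, neutrality forces $\mu_k(z|z,z)>0$ for all $z$, while $\mu_k(z|x,y)=0$ for $x\ne y$. Hence $E\subseteq A$, that is, $A\cup B=N$.

Let $\mathcal M$ be either the cone of all nonnegative functions satisfying $\mathcal L$, or the cone of the positive ones. It is assumed that $\mathcal M\star\mathcal M\subseteq\mathcal M$, which is the closedness in Theorem 1.

Let $V$ be the Zariski closure of $\mathcal M$ in $\mathbb R^{X_N}$. Its elements satisfy $\mathcal L$, so $\mathcal M$ is the set of nonnegative, respectively positive, elements of $V$. The cone $V$ contains all tensor products of real functions of single coordinates. It is invariant under the permutations of each $X_k$. By bilinearity, applied to one argument at a time, $V\star V\subseteq V$.

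Functions on $X_k$ are viewed as columns, and a matrix indexed by $X_k\times X_k$ acts on $\mathbb R^{X_N}$ in the $k$-th coordinate. Let $G_k$ be the group of invertible matrices that map $V$ onto itself. The indicator of a state $z$ is $\delta_z$, and $\mathbf 1$ is the row of ones.

**Lemma 4.** *If $k\in A$ then the orbit $\mathbf 1G_k$ has nonempty interior in the space of rows. If $k\in B$ then so does $\delta_z^{T}G_k$, for every $z\in X_k$.*

*Proof.* The group $G_k$ is closed and contains the permutation matrices. Its Lie algebra $\mathfrak g$ is thus invariant under conjugation by permutations. An orbit $\phi G_k$ has nonempty interior once $\phi\mathfrak g$ is the whole space of rows.

Define nonnegative matrices by $R_yf=f\star\delta_y$ and $L_xf=\delta_x\star f$. Multiplication from the right by $(e_k+\frac tm\delta_y)\otimes e_{N\setminus k}$ maps $V$ into itself and acts as $\mathrm{Id}+\frac tmR_y$. Taking the $m$-th power and letting $m\to\infty$ shows that $\exp(tR_y)V\subseteq V$ for all real $t$. Therefore $R_y\in\mathfrak g$, and similarly $L_x\in\mathfrak g$. Moreover,
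$$
\mathrm{Id}=\textstyle\sum_ye_k(y)R_y\in\mathfrak g. \tag{1}
$$

Let $k\in A$. One of the rows $\mathbf 1R_y$, $\mathbf 1L_x$ is not constant. The space $\mathbf 1\mathfrak g$ contains it, contains $\mathbf 1$, and is invariant under permutations. Hence it is the whole space.

Let $k\in B$. Some $R_y$ or $L_x$ has a positive entry off the diagonal. Averaging its conjugates by permutations and using (1), the matrix $\Omega$ of all ones belongs to $\mathfrak g$. The space $\delta^T_z\mathfrak g$ thus contains $\delta^T_z$ and $\mathbf 1$, and is invariant under the permutations fixing $z$. It is the whole space unless $r=|X_k|\ge3$ and all its rows are constant off $z$.

Suppose the latter. By symmetry this happens for every $z$, so each $\xi\in\mathfrak g$ has the form $\operatorname{diag}(d)+\nu\mathbf 1$ with columns $d,\nu$. The $(z,x)$ entry of $\Omega\xi-\xi\Omega\in\mathfrak g$ is
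$$
d(x)-d(z)+\mathbf 1\nu-r\nu(z).
$$
It cannot depend on $x\neq z$, and $r\ge3$, so $d$ is constant. Thus every element of $\mathfrak g$ has the form $\alpha\,\mathrm{Id}+\nu\mathbf 1$.

Choose a state $o$ with $e_k(o)>0$. By (1) and nonnegativity, $R_o$ is diagonal, hence scalar. Since $R_oe_k=\delta_o$, the function $e_k$ is supported by $o$ alone. Take different states $x,y\neq o$. For some real $\alpha$,
$$
\delta_x\star\delta_y=R_y\delta_o+R_y(\delta_x-\delta_o)=\delta_y/e_k(o)+\alpha(\delta_x-\delta_o).
$$
Nonnegativity at $x$ and $o$ gives $\alpha=0$. The same argument with $L_x$ gives $\delta_x\star\delta_y=\delta_x/e_k(o)$, a contradiction. □

The *window* of $(ij|K)$ is the set
$$
W=ij\cup(K\cap B)\cup(A\setminus K).
$$
Its complement is the disjoint union of $C=K\setminus B\subseteq A$ and $O=N\setminus(ijK\cup A)\subseteq B$. The slices on $W$ at the points of $X_C$ are the *window slices*. Since $C\subseteq K\subseteq WC$, a function satisfies $(ij|K)$ if each of its window slices splits across some cut separating $i$ from $j$. On $\mathcal M$ the converse holds.

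**Lemma 5.** *If $(ij|K)\in\mathcal L$ and $f\in\mathcal M$, then each window slice of $f$ splits across some cut separating $i$ from $j$.*

*Proof.* Fix $x_C$ and states $z_k$, $k\in K\cap B$. Apply arbitrary $g_k\in G_k$, $k\in W\setminus ij$, to $f$. The result is in $V$, so its slice on $ij$ at $x_Cz_{K\cap B}$ has rank at most one. This slice is the matrix of Lemma 2 for the window slice of $f$ at $x_C$, with
$$
\phi_k=\delta^T_{z_k}g_k\quad(k\in K\cap B),\qquad \phi_k=\mathbf 1g_k\quad(k\in A\setminus ijK).
$$
Lemmas 4 and 2 finish the proof. □

A *weight* is a nonnegative diagonal matrix. A *channel* is a nonnegative matrix with unit column sums.

**Corollary 3.** *A function obtained from $f\in\mathcal M$ by weights in coordinates from $A$ and channels in coordinates from $B$ satisfies $\mathcal L$.*

*Proof.* Each such operation preserves the conclusion of Lemma 5. Indeed, a matrix acting in a coordinate from $W$ preserves splitting. A weight in $C$ rescales the window slices, and a channel in $O$ does not change them. There are no channels in $C$ and no weights in $O$. □

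In particular, $\mathcal M$ is invariant under invertible weights in the coordinates from $E$. It stays closed when all $\mu_k(z|z,z)$, $k\in E$, are replaced by $1$, and this normalization is assumed from now on. Then, for a function $F$ on $X_E$,
$$
f\star(F\otimes e_B)=(F\otimes e_B)\star f=F\cdot f. \tag{2}
$$

## 4. Closed families and conditional independence

The cut in Lemma 5 may depend on the function and on the slice. This dependence is now removed. A member of $\mathcal M$ *violates* a cut of $N$ if it does not split across it. The *base* of $f\in\mathcal M$ is the support of $\pi_Ef$. Two different states $0,1$ are fixed in each $X_k$.

**Lemma 6.** *There is a set $Z\subseteq X_E$ such that every cut violated in $\mathcal M$ is violated by a member with base $Z$.*

*Proof.* For the positive cone take $Z=X_E$. Let $\mathcal M$ be the nonnegative cone.

Call a nonempty $D\subseteq E$ *tied* if no $(ij|K)\in\mathcal L$ has $ij\subseteq D\subseteq N\setminus K$. A nonnegative function on $X_D$ with support $\{0_D,1_D\}$ satisfies $\mathcal L_D$ exactly when $D$ is tied. Let $Z$ consist of the points of $\{0,1\}^E$ that are constant on every tied set, and let $\chi_Z$ be its indicator. By Lemma 1 and (2), $\chi_Z\otimes e_B$ belongs to $\mathcal M$, being a product of one factor for each tied set.

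Let $f\in\mathcal M$ violate $(I,J)$, and let $y\in X_E$ equal $1$ on $I\cap E$ and $0$ on $J\cap E$. If some tied set meets both $I$ and $J$, then $Z$ contains $0_E$ and $1_E$ but not $y$. In this case $\chi_Z\otimes e_B$ violates the cut. So assume that each tied set lies in $I$ or in $J$. Then $y\in Z$.

Write $F=\pi_Ef$ as a product of nonnegative prime functions $F_D$. Each block $D$ is tied. To see this, concentrate the coordinates in $E\setminus D$ at a point by weights, and make those in $B$ uniform by channels. By Corollary 3 and Lemma 1, $F_D\otimes1\in\mathcal M$. If some $(ij|K)\in\mathcal L$ had $ij\subseteq D\subseteq N\setminus K$, its window would contain $D$, and $F_D$ would split by Lemma 5. It follows that $F$ is a function of $x_{I\cap E}$ times a function of $x_{J\cap E}$.

For $x$ in the base of $f$ let $f_x=f(x,\cdot)/F(x)$, a pm on $X_B$. Since $f$ does not split, one of two cases occurs, after interchanging $I$ and $J$ if necessary.

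*Case 1. Some $f_x$ is not the product of its marginals to $I\cap B$ and $J\cap B$.* By Corollary 3 and Lemma 1, $1\otimes f_x\in\mathcal M$. By (2), $\chi_Z\otimes f_x\in\mathcal M$, and this function violates the cut.

*Case 2. Two points $x,x'$ of the base agree on $J\cap E$, but $f_x$ and $f_{x'}$ have different marginals to $J\cap B$.* Choose such a pair so that the set $D\subseteq I$ where the points differ is as small as possible. The box $\prod_{k\in E}\{x_k,x'_k\}$ contains no third point of the base. Such a point would agree with $x$ and $x'$ on $J\cap E$ and be closer to both, so the two marginals would coincide.

Restrict $f$ to this box by weights, and permute states so that $x_D=0_D$ and $x'_D=1_D$. By Corollary 3 and Lemma 1, the point masses in $E\setminus D$ can be replaced by constants, giving $f'\in\mathcal M$. The marginal $\pi_Df'$ has support $\{0_D,1_D\}$ and, by the same two results, satisfies $\mathcal L_D$. Hence $D$ is tied, and $\chi_Z\cdot f'\in\mathcal M$ has base $Z$. Its conditional pm's at $0_E$ and $y$ have different marginals to $J\cap B$, although these points agree on $J\cap E$. Thus it violates the cut. □

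**Lemma 7.** *Some member of $\mathcal M$ violates every cut that is violated in $\mathcal M$.*

*Proof.* Let $f\in\mathcal M$ have base $Z$, and $F=\pi_Ef$. Let $T_t$ act in every coordinate $k\in B$ by
$$
(1-t)\,\mathrm{Id}+t\,e_k\mathbf 1/(\mathbf 1e_k).
$$
For $0\le t<1$ these matrices are channels that preserve positivity, so $T_tf\in\mathcal M$ by Corollary 3. Being polynomial in $t$, the function $T_tf$ lies in $V$ for all real $t$. In particular $F\otimes e_B$, a multiple of $T_1f$, lies in $V$.

Define $f^{s,t}=F^s\cdot T_tf$ on $Z\times X_B$ and $f^{s,t}=0$ elsewhere. By (2), $f^{s,t}\in V$ for $s=0,1,2,\dots$. A polynomial vanishing on $V$, evaluated at $f^{s,t}$, is a finite sum $\sum c_\lambda\lambda^s$ over positive numbers $\lambda$. It vanishes at all nonnegative integers, hence identically. So $f^{s,t}\in V$ for all real $s,t$, and $f^{s,t}\in\mathcal M$ when $0\le t<1$.

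Now $f^{0,0}=f$, while $f^{-1,1}$ is a positive multiple of $\chi_Z\otimes e_B$. By (2), the latter function is neutral for all functions supported in $Z\times X_B$.

If no cut is violated, there is nothing to prove. Otherwise list the violated cuts, and let $f_1,\dots,f_m$ be violators with base $Z$ from Lemma 6. The function
$$
q=\big(\cdots(f_1^{s_1,t_1}\star f_2^{s_2,t_2})\star\cdots\big)\star f_m^{s_m,t_m}
$$
is real analytic in its $2m$ parameters. When $(s_\ell,t_\ell)=(0,0)$ and all other pairs equal $(-1,1)$, it is a positive multiple of $f_\ell$. Thus, for each listed cut, some minor of $q$ is a nonzero analytic function. These $m$ minors are simultaneously nonzero at a point with all $t_\ell\in(0,1)$, and there $q\in\mathcal M$. □

*Proof of Theorem 1.* Only the necessity remains. Let $(ij|K)\in\mathcal L$, with $W,C,O$ as in Section 3. Let $\mathcal M_W$ be the cone of nonnegative, respectively positive, functions on $X_W$ that satisfy $\mathcal L_W$. By Lemma 1, $g\in\mathcal M_W$ if and only if $g\otimes1\in\mathcal M$. Since $1\star1$ is positive on each $X_k$, the same lemma shows that $\mathcal M_W$ is closed under the rule restricted to $W$.

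Lemma 7, applied to $\mathcal M_W$, provides $q\in\mathcal M_W$. The window slices of $q\otimes1$ are positive multiples of $q$. By Lemma 5, $q$ splits across a cut $(I,J)$ of $W$ with $i\in I$ and $j\in J$. Hence every member of $\mathcal M_W$ splits across this cut.

Let $f\in\mathcal M$ and let $g$ be its window slice at $x_C$. Weights in $C$ and channels in $O$ turn $f$ into a positive multiple of $g\otimes\delta_{x_C}\otimes1$. By Corollary 3 and Lemma 1, $g\in\mathcal M_W$. Thus all members of $\mathcal M$ satisfy $(I,J|C)$. This statement is admissible and implies $(ij|K)$. Collecting one such statement for each element of $\mathcal L$ gives $\mathcal S$. □

*Proof of Corollaries 1 and 2.* Saturated statements are preserved by log-convex combinations. Conversely, let $\mathcal P_{\mathcal L}$ be log-convex and $P,Q\in\mathcal P_{\mathcal L}$ with $PQ\neq0$. Combining $P$ with $Q$, and the result with the uniform pm, shows that $(PQ)^t$ satisfies $\mathcal L$ for $0<t<\frac12$. The minors are analytic in $t>0$, so $PQ$ satisfies $\mathcal L$. Theorem 1, for the pointwise product, now gives the first equivalence of Corollary 1. The first equivalence of Corollary 2 is Theorem 1 with $A=\emptyset$ and $B=N$.

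The two Markov properties amount to sets of saturated and of marginal statements, respectively. Conversely, let $\mathcal S$ consist of saturated statements only, or of marginal ones only. Say that $(I,J|C)$ *breaks* $D$ if $D\subseteq IJ$ and $D$ meets both $I$ and $J$. The nonempty sets broken by no statement of $\mathcal S$ form a connectivity $\mathcal C$. For $(I,J|C)\in\mathcal S$ each component of $IJ$ lies in $I$ or in $J$, so the Markov property implies $\mathcal S$.

Now let $P\in\mathcal P_{\mathcal S}$. Factor into primes a nonzero slice on $W$ at some $x_{N\setminus W}$ in the saturated case, and $\pi_WP$ in the marginal case. A prime factor on $D$ is proportional to a slice on $D$ at some $x_{N\setminus D}$, respectively to $\pi_DP$. It would split if a statement of $\mathcal S$ broke $D$. Hence $D\in\mathcal C$, so $D$ lies in a component of $W$, and $P$ is Markov.

To identify $\mathcal C$, let $\tau_D$ be the pm proportional to
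$$
(\delta_{0_D}+\delta_{1_D})\otimes1,\qquad\text{respectively}\qquad\Big(2+\bigotimes_{k\in D}(\delta_0-\delta_1)\Big)\otimes1 .
$$
The factor on $D$ is prime. It turns into a product of functions of single coordinates when one coordinate of $D$ is fixed, respectively summed out. So $\tau_D$ is Markov w.r.t. a connectivity exactly when $D$ belongs to it. On the other hand, $\tau_D$ fails $(ij|K)$ exactly when $ij\subseteq D\subseteq N\setminus K$, respectively $ij\subseteq D\subseteq ijK$. □

## 5. Discussion and remarks

**5.1. The main result and its corollaries.** For positive pm's, a saturated statement $(I,J|C)$ is equivalent to the statements $(ij|N\setminus ij)$ with $i\in I$, $j\in J$. The positive version of Theorem 1 for the pointwise product, together with the Hammersley–Clifford theorem, therefore gives back the conclusion of [14, Theorem 1] that a log-convex $\mathcal P^+_{\mathcal L}$ is graphical.

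Corollary 1 cannot be obtained from that theorem by taking limits. For four ternary variables, let $\mathcal L$ consist of all $(ij|K)$ with $|K|\in\{0,2\}$. Then $\mathcal P^+_{\mathcal L}$ consists of the positive product measures and is log-convex. If $\mathcal P_{\mathcal L}$ were log-convex, its connectivity would contain only singletons. However, $\mathcal P_{\mathcal L}$ contains the distribution of $(x,y,x+y,x-y)$ for independent uniform $x,y\in\mathbb Z_3$.

Saturated statements are given by binomial equations [6], and Corollary 1 supplies a converse. Suppose $\mathcal P_{\mathcal L}$ is cut out of the simplex by homogeneous equations $P^u=cP^v$ between monomials in the cell probabilities. The uniform pm forces $c=1$. The family is then log-convex, so saturated statements define it.

Theorem 1 also covers intermediate rules. If coordinates $1,2$ are multiplied and $3,4$ are convolved, the statements $(3,2|1)$ and $(4,1|2)$ of seemingly unrelated regressions are admissible. Addition on $\{0,\dots,m\}$, $m\ge1$, with rejection on overflow has $A=B=N$. Its closed families only require the blocks of a fixed partition to be independent.

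Sufficiency has long been used in special cases, for logarithmic pools of Markov networks [15], for convolutional factor graphs [11], and for products of distribution functions [9]. As for necessity among all *CI* families, the two theorems of [14] are the only earlier results that I know of. A relative in database theory is the description of classes of dependencies by closure properties [10].

**5.2. Connectivities.** The notion appears in [2]. Families of connected sets were tied to *CI* relations in [12], and the connectivity of Corollary 2 is $\mathcal L^\diamond\setminus\{\emptyset\}$ in the notation of [14]. That of Corollary 1 is obtained in the same way from the dual statements $(ij|N\setminus ijK)$. The translation of saturated or marginal statements into connectivities, with its two kinds of test pm's, follows known completeness arguments [17, 8, 7]. The new point is that no other families are closed.

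The connected sets of a graph give its global Markov model in Corollary 1, and the bi-directed graph model of [3] in Corollary 2. The marginal independence models of [1] also fall under Corollary 2. Graphs account for few of the closed families. For $n=|N|\ge4$, the singletons, all sets with more than $\lfloor n/2\rfloor$ elements, and any sets with exactly $\lfloor n/2\rfloor$ elements form a connectivity. Thus there are at least $2^{\binom n{\lfloor n/2\rfloor}}$ log-convex families $\mathcal P_{\mathcal L}$, against $2^{\binom n2}$ log-convex families $\mathcal P^+_{\mathcal L}$.

**5.3. Miscellany.** Lie algebras of rate matrices with permutation symmetry, akin to those in Lemma 4, are studied in phylogenetics [18]. Lemma 7 plays the role of an Armstrong relation [4, 8]. The usual construction of such relations enlarges the state spaces, whereas here they are fixed and may be binary.

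The neutral element cannot simply be omitted, since the rule $\mu_i(z|x,y)=\delta_x(z)$ preserves every family. Rules without one, such as copying each coordinate from a randomly chosen sample, are not classified here. As in [14], the results describe the closed families but give no combinatorial test of whether a given $\mathcal L$ defines one.

## 6. Probability measures on Euclidean spaces

In this section $X_i=\mathbb R$, and *CI* has its usual meaning for Borel pm's. Log-convex combinations are formed from Lebesgue densities.

**Theorem 2.** *Let $\mathcal L\subseteq\mathcal R$.*

(i) *The absolutely continuous pm's satisfying $\mathcal L$ form a log-convex family if and only if they are exactly the absolutely continuous pm's that are conditionally Markov w.r.t. some connectivity.*

(ii) *The Borel pm's satisfying $\mathcal L$ form a family closed under convolution if and only if they are exactly the Borel pm's that are marginally Markov w.r.t. some connectivity.*

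*Proof.* Sufficiency holds because factorizations of densities survive log-convex combinations, and independence survives addition of independent vectors.

Lemma 2 has the following extension. Call a step function *simple* if it has bounded support and takes nonnegative rational values on finitely many half-open dyadic intervals. Let $\rho$ be a finite measure on $\mathbb R^{ijH}$ such that the marginal of $\prod_{k\in H}w_k\cdot\rho$ to $ij$ is a product measure for all simple $w_k$. Then $\rho$ is a product measure across a cut separating $i$ from $j$. Indeed, Lemma 2 applies to the array of masses of the dyadic cubes of side $2^{-m}$ in $[-m,m)^{ijH}$. One cut serves for infinitely many $m$, and hence for $\rho$.

(i) Consider the densities that are constant on each cube $x+[0,1)^N$, $x\in\{0,1\}^N$, and vanish elsewhere. They show that the binary family $\mathcal P_{\mathcal L}$ is log-convex. Let $\mathcal C$ be its connectivity from Corollary 1. For $(ij|K)\in\mathcal L$, the elements $i,j$ lie in different components of $N\setminus K$. So the conditional Markov property implies $\mathcal L$.

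Conversely, let $p$ be a density satisfying $\mathcal L$, and $w=\prod_{k\in N}w_k$ with simple $w_k$. If $pw$ is not null, combine $p$ with the product density proportional to $w^{1/(1-t)}$. This shows that $p^tw$ satisfies $\mathcal L$. As $t\uparrow1$ these functions converge to $pw$ in $L^1$. Such limits preserve *CI*, because all marginals converge almost everywhere along a subsequence. A further limit allows $w_k=1$ for any chosen coordinates.

Let $(ij|K)\in\mathcal L$. There are countably many simple functions, so the extension of Lemma 2 applies to $p(\cdot,x_K)$ for almost every $x_K$. This function then splits across a cut separating $i$ from $j$. By the description of $\mathcal C$ and Fubini's theorem, for every nonempty $D\notin\mathcal C$ the function $p(\cdot,x_{N\setminus D})$ splits across some cut of $D$, for almost every $x_{N\setminus D}$.

Given $W$, factor a nonnull $p(\cdot,x_{N\setminus W})$ into primes. A prime factor on $D$ is proportional to a nonnull $p(\cdot,x_{N\setminus D})$ for a set of $x_{W\setminus D}$ of positive measure. By Fubini's theorem again, for almost every $x_{N\setminus W}$ all blocks $D$ belong to $\mathcal C$. Hence $p$ is conditionally Markov.

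(ii) Let $P$ be in the family and $(ij|K)\in\mathcal L$. Convolve $P$ with the product measure that has continuous compactly supported densities $\nu_k$ for $k\in K$, and point masses at zero elsewhere. For Borel sets $U,U'$ put
$$
h_{U,U'}(y)=\int_{\{x_i\in U,\ x_j\in U'\}}\ \prod_{k\in K}\nu_k(y_k-x_k)\,P(dx).
$$
The statement $(ij|K)$ for the convolution gives $h_{U,U'}\,h_{\mathbb R,\mathbb R}=h_{U,\mathbb R}\,h_{\mathbb R,U'}$ almost everywhere, and by continuity at $y=0$. Every simple function is a bounded pointwise limit of multiples of functions $x\mapsto\nu_k(-x)$. The extension of Lemma 2 then shows that $\pi_{ijK}P$ splits across a cut separating $i$ from $j$.

This property implies $(ij|K)$ and survives Borel maps applied to single coordinates. So the family is invariant under such maps. In particular, the family $\mathcal P_{\mathcal L}$ on $\{0,1\}^N$ is closed under addition modulo $2$. Let $\mathcal C$ be its connectivity from Corollary 2.

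Under any $P$ in the family, the indicators of events $\{x_k\in U_k\}$, $k\in N$, have a distribution in $\mathcal P_{\mathcal L}$. They are thus marginally Markov w.r.t. $\mathcal C$, and so is $P$. Conversely, for $(ij|K)\in\mathcal L$ the elements $i,j$ lie in different components of $ijK$. So the marginal Markov property implies $\mathcal L$. □
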